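\documentclass[conference,letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Distance from Supermodularity of R\'enyi Entropy of Order Below One on the Majorization Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorization makes the ordered probability distributions on $n$ letters into a lattice. R\'enyi entropy is supermodular on this lattice for orders $\alpha\geq1$, and Yadav and Shkel found that the property is lost for $\alpha\in(0,1)$. In this work, we determine how much of it survives. For fixed $\alpha\in(0,1)$ and $n\to\infty$, we show that the largest violation of the supermodular inequality is $\frac12\log n-\frac{\log4}{1-\alpha}+o(1)$. We then allow R\'enyi entropy to be replaced by an arbitrary supermodular function, and show that the least possible uniform error is $\frac16\log n-\frac{1}{3(1-\alpha)}\log\log n+O_\alpha(1)$. In contrast, a submodular function approximates it with an error independent of $n$. Finally, we show that the associated entropy distance satisfies the triangle inequality up to the optimal factor $\frac{1-\alpha}{2}\log_2n-1+o(1)$. All lower bounds come from explicit distributions. One of our tools is a correlation inequality on the lattice, whose Shannon case is $H(\bp\vee\bq)\log n\geq H(\bp)H(\bq)$.
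\end{abstract}

\section{Introduction}

Majorization~\cite{HLP,MOA} orders probability distributions by how concentrated they are. It is used to compare income distributions, and it decides which conversions between bipartite pure entangled states are possible~\cite{Nie}. R\'enyi entropies $H_\alpha$ are monotone under this order. Those of order $\alpha\in(0,1)$ emphasize small probabilities, and they govern exponentially weighted codeword lengths~\cite{Cam} and moments of the number of guesses~\cite{Ari}.
\smallbreak
The ordered distributions form a lattice under majorization~\cite{Bap}. Cicalese and Vaccaro~\cite{CV} proved that Shannon entropy is supermodular on it, which leads to an entropy metric~\cite{CGV}; see~\cite{vEH} for related results on divergences. Yadav and Shkel~\cite{YS} extended supermodularity to R\'enyi entropy of order $\alpha\in\{0\}\cup[1,\infty]$ and to Tsallis entropy of every order. Bruno and Vaccaro~\cite{BV} treated Sharma--Mittal entropies, and St\'evins et al.~\cite{SJDC} treated all sums of a concave function of the masses. Hariharan, Krishnan and Deshpande~\cite{HKD} found the equality cases for $1<\alpha<\infty$.
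\smallbreak
These positive results leave out R\'enyi entropy of order $\alpha\in(0,1)$. Examples on three and four letters in~\cite[Theorem~4]{YS} exhibit failures of both submodularity and supermodularity in this range, and the associated distance is in general not a metric~\cite{HKD}. The violations of supermodularity tabulated in~\cite{YS} are smaller than $0.003$. One could therefore hope that the inequality holds up to a constant, or that a slightly modified entropy satisfies it exactly. We rule out both possibilities and find the true size of the obstruction. The distance from a general set function to the submodular functions was studied in~\cite{CDK}. For R\'enyi entropy on the majorization lattice, we know of no earlier estimate of how these quantities grow with the alphabet.

\subsection{Our Contributions}
The asymptotic statements below are for fixed $\alpha\in(0,1)$ and alphabet size $n\to\infty$. The theorems also cover orders that vary with $n$.
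\smallbreak
\noindent $\bullet$ \textbf{A correlation inequality. }
Normalize the Tsallis entropy of order $\alpha\in(0,1]$ to have maximum one. We show that its value at $\bp\vee\bq$ is at least the product of its values at $\bp$ and $\bq$ (Lemma~\ref{lem:corr}).
\smallbreak
\noindent $\bullet$ \textbf{The largest violation of supermodularity. }
For all $n\geq2$ and $\alpha\in(0,1)$, we prove that
\begin{align*}
H_\alpha(\bp)+H_\alpha(\bq)\leq H_\alpha(\bp\wedge\bq)+H_\alpha(\bp\vee\bq)+\frac{2}{1-\alpha}\log\cosh\frac{(1-\alpha)\log n}{4}.
\end{align*}
The last term vanishes as $\alpha\uparrow1$, which recovers the inequality of~\cite{CV}. For fixed $\alpha$ it grows like $\frac12\log n$, and an explicit pair attains it up to $o(1)$ (Theorem~\ref{thm:defect}).
\smallbreak
\noindent $\bullet$ \textbf{The distance from all supermodular functions. }
Our main result is that the narrowest band $H_\alpha-\delta\leq f\leq H_\alpha$ containing a supermodular function $f$ has width
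\begin{align*}
\delta=\frac13\log n-\frac{2}{3(1-\alpha)}\log\log n+O_\alpha(1)
\end{align*}
(Theorem~\ref{thm:main}). The worst single pair only gives the coefficient $\frac14$. The lower bound uses about $(1-\alpha)\log n$ distributions at once, and the matching function is built from a classical strategy for the Colonel Blotto game. On the other hand, a band of width $\frac{\log6}{1-\alpha}$ contains a submodular function for every $n$ (Theorem~\ref{thm:sub}).
\smallbreak
\noindent $\bullet$ \textbf{The optimal relaxed triangle inequality. }
The R\'enyi distance of~\cite{YS} is within a factor $\frac{1-\alpha}{2}\log_2n-1+o(1)$ of an explicit metric. Three distributions show that no metric does better (Theorem~\ref{thm:metric}).

\section{Notations and Preliminaries}

Let $n\geq2$, and let $\cP_n$ be the set of probability mass functions (PMFs) $\bp=(p_1,\ldots,p_n)$ with $p_1\geq\cdots\geq p_n$. We write $\bu_k\in\cP_n$ for the uniform PMF on the first $k$ letters, $[m]=\{1,\ldots,m\}$, and $[x]_+=\max\{x,0\}$. Logarithms are natural. Unless stated otherwise, $\alpha\in(0,1)$ and
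\begin{align}
\beta\triangleq1-\alpha,\qquad \lambda\triangleq\beta\log n,\qquad N\triangleq n^\beta=e^\lambda,\qquad G\triangleq\sqrt N.
\end{align}

\begin{definition}[R\'enyi and Tsallis entropies]
Let $S(\bp)\triangleq\sum_ip_i^\alpha$. The R\'enyi entropy, the Tsallis entropy, and the normalized Tsallis entropy of $\bp\in\cP_n$ are
\begin{align}
H_\alpha(\bp)\triangleq\frac{\log S(\bp)}{\beta},\qquad
T_\alpha(\bp)\triangleq\frac{S(\bp)-1}{\beta},\qquad
\tau(\bp)\triangleq\frac{T_\alpha(\bp)}{T_\alpha(\bu_n)}=\frac{S(\bp)-1}{N-1}\in[0,1].
\end{align}
Both $H_\alpha$ and $T_\alpha$ tend to the Shannon entropy $H$ as $\alpha\to1$.
\end{definition}

\begin{definition}[Majorization]
The tails of $\bp$ are $t_\bp(j)\triangleq\sum_{i>j}p_i$, for integers $j\geq0$. We say that $\bq$ majorizes $\bp$, and write $\bp\preceq\bq$, if $t_\bp(j)\geq t_\bq(j)$ for all $j$.
\end{definition}

Any $\bp,\bq\in\cP_n$ have a greatest lower bound $\bp\wedge\bq$ and a least upper bound $\bp\vee\bq$, and these satisfy~\cite{CV}
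\begin{align}\label{eq:tails}
t_{\bp\wedge\bq}(j)=\max\{t_\bp(j),t_\bq(j)\},\qquad t_{\bp\vee\bq}(j)\leq\min\{t_\bp(j),t_\bq(j)\}.
\end{align}
The function $S$ is strictly Schur-concave~\cite{MOA}: if $\bp\preceq\bq$ and $\bp\neq\bq$, then $S(\bp)>S(\bq)$.

\begin{definition}[Supermodularity]
A function $f:\cP_n\to\mathbb R$ is supermodular if $f(\bp)+f(\bq)\leq f(\bp\wedge\bq)+f(\bp\vee\bq)$ for all $\bp,\bq\in\cP_n$. It is submodular if the reverse inequality always holds.
\end{definition}

\section{The Majorization Lattice in the Plane}

In this section, we associate a planar set with each PMF. Let $\nu$ be the probability measure on $\mathbb R_+^2=[0,\infty)^2$ with density $e^{-a-b}$. We call $A\subseteq\mathbb R_+^2$ an \emph{upper set} if $(a,b)\in A$ implies $[a,\infty)\times[b,\infty)\subseteq A$.

\begin{definition}[Test PMFs]\label{def:test}
For $(a,b)\in\mathbb R_+^2$, put $z=e^{-a/\alpha}\in(0,1]$ and $x=ne^{-b/\beta}\in(0,n]$. Let $\br(a,b)$ be the PMF with tails
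\begin{align}
t_{\br(a,b)}(j)=z\,[1-j/x]_+,\qquad j\geq1.
\end{align}
For $\bp\in\cP_n$, define $A_\bp\triangleq\{(a,b)\in\mathbb R_+^2:\bp\preceq\br(a,b)\}$.
\end{definition}

Together with the value $1$ at $j=0$, these tails form a convex non-increasing sequence that vanishes at $j=n$. Hence $\br(a,b)\in\cP_n$. When $x$ is an integer, $\br(a,b)=(1-z)\bu_1+z\bu_x$.

\begin{lemma}\label{lem:rep}
For $\bp,\bq\in\cP_n$, the set $A_\bp$ is a closed upper set containing $\{b\geq\lambda\}$, and
\begin{align}\label{eq:sets}
A_{\bp\vee\bq}=A_\bp\cap A_\bq,\qquad A_{\bp\wedge\bq}\supseteq A_\bp\cup A_\bq .
\end{align}
Moreover,
\begin{align}\label{eq:rep}
S(\bp)=N\,\nu(A_\bp).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

\begin{remark}\label{rem:measure}
By~\eqref{eq:sets}, the function $\bp\mapsto\mu(A_\bp)$ is supermodular for every finite Borel measure $\mu$ on $\mathbb R_+^2$. The choice $\mu=\nu$ gives the supermodularity of $S$, $T_\alpha$ and $\tau$, known from~\cite[Theorem~5]{YS}. Identity~\eqref{eq:rep} is a change of variables in the standard expansion of a concave function into the functions $\min\{\cdot,\theta\}$, as used for $f$-divergences in~\cite{LV}. Our coordinates are chosen so that the sets are monotone and the measure is a product.
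\end{remark}

The last two properties allow us to apply the argument behind Harris's correlation inequality~\cite{Har}.

\begin{lemma}\label{lem:corr}
For all $\alpha\in(0,1)$ and $\bp,\bq\in\cP_n$,
\begin{align}
\tau(\bp\vee\bq)\geq\tau(\bp)\,\tau(\bq).
\end{align}
Consequently, Shannon entropy satisfies $H(\bp\vee\bq)\log n\geq H(\bp)H(\bq)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

\section{Supermodularity Defect}

\begin{definition}
The supermodularity defect of $H_\alpha$ on $\cP_n$ is
\begin{align}
D_\alpha(n)\triangleq\sup_{\bp,\bq\in\cP_n}\big\{H_\alpha(\bp)+H_\alpha(\bq)-H_\alpha(\bp\wedge\bq)-H_\alpha(\bp\vee\bq)\big\}.
\end{align}
\end{definition}

Our first theorem determines the defect with an error that never exceeds $5$ and decays exponentially in $\lambda$.

\begin{theorem}\label{thm:defect}
For every $\alpha\in(0,1)$ and $n\geq2$,
\begin{align}\label{eq:defect}
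\frac2\beta\log\cosh\frac\lambda4-(\lambda+5)e^{-\lambda/2}\;\leq\;D_\alpha(n)\;\leq\;\frac2\beta\log\cosh\frac\lambda4 .
\end{align}
In particular, $D_\alpha(n)=\frac12\log n-\frac{\log4}{1-\alpha}+o(1)$ for fixed $\alpha$ and $n\to\infty$.
\end{theorem}

\begin{proof}
We use the identity $\cosh^2(\lambda/4)=(G+1)^2/(4G)$.
\smallbreak
\noindent\textbf{(Upper bound).} Let $s=S(\bp\vee\bq)$. Since $S(\bp\wedge\bq)\geq S(\bp)+S(\bq)-s$ by Remark~\ref{rem:measure}, it suffices to show that
\begin{align}\label{eq:ratio}
R\triangleq\frac{S(\bp)S(\bq)}{s\,\big(S(\bp)+S(\bq)-s\big)}\leq\frac{(G+1)^2}{4G}.
\end{align}
Put $u=\sqrt{\tau(\bp)\tau(\bq)}$ and $v=\sqrt{(1-\tau(\bp))(1-\tau(\bq))}$. By the Cauchy--Schwarz inequality, $u+v\leq1$. Define
\begin{align*}
s_0=1+(N-1)u^2,\qquad s_1=S(\bp)+S(\bq)-s_0=N-(N-1)v^2.
\end{align*}
Lemma~\ref{lem:corr} and Schur-concavity give $s_0\leq s\leq\min\{S(\bp),S(\bq)\}$. The denominator of $R$ is increasing in $s$ on this range. Therefore,
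\begin{align}\label{eq:R1}
R\leq\frac{S(\bp)S(\bq)}{s_0s_1}=1+\frac{(S(\bp)-s_0)(S(\bq)-s_0)}{s_0s_1}=1+\frac{(N-1)^2u^2v^2}{s_0s_1}.
\end{align}
From $(u+v)^2\leq1$ and $Nu^2+v^2\geq2Guv$, we get
\begin{align*}
s_0&\geq Nu^2+2uv+v^2\geq2(G+1)uv,\\
s_1&\geq Nu^2+2Nuv+v^2\geq2G(G+1)uv.
\end{align*}
As $N-1=(G-1)(G+1)$, the last fraction in~\eqref{eq:R1} is at most $(G-1)^2/(4G)$. This proves~\eqref{eq:ratio}.
\smallbreak
\noindent\textbf{(Lower bound).} Let $k=\lceil\sqrt n\,\rceil$, $\sigma=1/(G+1)$ and $z=\sigma^{1/\alpha}$, so that $2\leq k\leq n$ and $z\leq\sigma<\frac12$. Consider the pair
\begin{align}\label{eq:pair}
\bp=(1-z)\bu_1+z\bu_n=\br\big(\log\tfrac1\sigma,0\big),\qquad \bq=\bu_k .
\end{align}
Introduce
\begin{align*}
\omega=\frac{k^\beta}{G}\geq1,\qquad \eta=(1-z)^\alpha+z^\alpha-1\geq0,\qquad B=(1-z)^\alpha+\sigma G=\frac{2G}{G+1}+\eta .
\end{align*}
We claim that
\begin{align}\label{eq:four}
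S(\bp)\geq G,\qquad S(\bq)=\omega G,\qquad S(\bp\vee\bq)\leq\omega B,\qquad S(\bp\wedge\bq)\leq\omega GB.
\end{align}
The set $A_\bp$ contains $\{a\geq\log\frac1\sigma\}\cup\{b\geq\lambda\}$, so~\eqref{eq:rep} gives $S(\bp)\geq1+\sigma(N-1)=G$. The value of $S(\bq)$ is immediate.

The partial sums of $\bp\vee\bq$ form a concave sequence, which is at least $1-z$ at index $1$ and equals $1$ at index $k$. Hence $\bp\vee\bq$ majorizes $(1-z,\frac z{k-1},\ldots,\frac z{k-1},0,\ldots,0)\in\cP_n$, and
\begin{align*}
S(\bp\vee\bq)\leq(1-z)^\alpha+\sigma k^\beta\leq\omega B.
\end{align*}
Finally, both $\bp$ and $\bq$ majorize $(1-z)\bu_k+z\bu_n$, and so does $\bp\wedge\bq$. The subadditivity of $y\mapsto y^\alpha$ then gives
\begin{align*}
S(\bp\wedge\bq)\leq(1-z)^\alpha k^\beta+\sigma N\leq\omega GB.
\end{align*}
This proves~\eqref{eq:four}. Writing $E\triangleq\log(\omega B^2)$, we obtain $\beta D_\alpha(n)\geq\log G-E$.

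It remains to estimate $E$. We have $\log\omega\leq\beta n^{-1/2}\leq\beta e^{-\lambda/2}$. A minimum is at most a weighted average with weights $\beta$ and $\alpha$, so
\begin{align*}
1-z^\beta\leq\min\Big\{1,\frac\beta\alpha\log\frac1\sigma\Big\}\leq\beta\Big(1+\log\frac1\sigma\Big).
\end{align*}
Combining this with $(1-z)^\alpha\leq1-\alpha z$ yields
\begin{align*}
\eta\leq\beta z+\sigma(1-z^\beta)\leq\beta\sigma\Big(2+\log\frac1\sigma\Big)\leq\beta\Big(2+\frac\lambda2\Big)e^{-\lambda/2}.
\end{align*}
The last step holds because $y(2+\log\frac1y)$ increases on $(0,1]$ and $\sigma\leq e^{-\lambda/2}$. Since $2G/(G+1)\geq1$, it follows that
\begin{align}\label{eq:E}
E\leq2\log\frac{2G}{G+1}+\log\omega+2\eta\leq2\log\frac{2G}{G+1}+\beta(\lambda+5)e^{-\lambda/2}.
\end{align}
Substituting~\eqref{eq:E} into $\beta D_\alpha(n)\geq\log G-E$ gives the lower bound in~\eqref{eq:defect}.
\end{proof}

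For fixed $\alpha$, the PMFs $\bp$, $\bq$ and $\bp\wedge\bq$ from~\eqref{eq:pair} all have entropy $\frac12\log n+O_\alpha(1)$, whereas the entropy of $\bp\vee\bq$ stays bounded.

\section{Distance from Supermodularity}

We now ask whether another function can be both supermodular and close to $H_\alpha$.

\begin{definition}
Let $\delta_\alpha(n)$ be the infimum of all $\delta\geq0$ for which some supermodular $f:\cP_n\to\mathbb R$ satisfies
\begin{align}\label{eq:band}
H_\alpha(\bp)-\delta\leq f(\bp)\leq H_\alpha(\bp)\qquad\text{for all }\bp\in\cP_n.
\end{align}
\end{definition}

We do not require $f$ to be continuous or monotone. Adding a constant preserves supermodularity, so the uniform distance from $H_\alpha$ to the supermodular functions is $\delta_\alpha(n)/2$. Applying~\eqref{eq:band} to $\bp$, $\bq$, $\bp\wedge\bq$ and $\bp\vee\bq$ gives
\begin{align}\label{eq:Ddelta}
D_\alpha(n)\leq2\delta_\alpha(n).
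\end{align}
For fixed $\alpha$ this yields $\delta_\alpha(n)\geq\frac14\log n-O_\alpha(1)$. The next theorem shows that the true value is larger.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\lambda=(1-\alpha)\log n\geq3$. Then
\begin{align}
\frac\lambda3-\frac23\log\lambda-4\;\leq\;(1-\alpha)\,\delta_\alpha(n)\;\leq\;\frac\lambda3-\frac23\log\lambda+5 .
\end{align}
In particular, $\delta_\alpha(n)=\frac13\log n-\frac{2}{3(1-\alpha)}\log\log n+O_\alpha(1)$ for fixed $\alpha$ and $n\to\infty$.
\end{theorem}

We need two lemmas. The first is a form of the usual uncrossing argument~\cite{Lov}. On distributive lattices, this argument produces order statistics~\cite{Pin}. The majorization lattice is not distributive in general, but a one-sided statement suffices here.

\begin{lemma}\label{lem:sort}
Given $\bp_1,\ldots,\bp_m\in\cP_n$, there are $\bw_1,\ldots,\bw_m\in\cP_n$ with the following properties.
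\begin{enumerate}
\item[(a)] Every supermodular $f$ satisfies $\sum_{i=1}^mf(\bp_i)\leq\sum_{k=1}^mf(\bw_k)$.
\item[(b)] For all $j$ and $k$, the tail $t_{\bw_k}(j)$ is at most the $k$-th largest of $t_{\bp_1}(j),\ldots,t_{\bp_m}(j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sort}.
\end{proof}

The second lemma compares the logarithm of $\nu$ with a measure, simultaneously on all upper sets. The measure is a multiple of the classical hexagonal strategy for the Colonel Blotto game with three battlefields (see~\cite{Bor,GW}). That strategy couples three uniform random variables so that their sum is constant.

\begin{lemma}\label{lem:hex}
For every $M>0$, there is a finite Borel measure $\mu$ on $\mathbb R_+^2$ such that every nonempty closed upper set $A$ satisfies
\begin{align}\label{eq:hex}
M+\log\nu(A)-\log9\;\leq\;\mu(A)\;\leq\;1+\Big[\frac{3M}2-\log\frac M2+\log\nu(A)\Big]_+ .
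\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Phi=\frac\lambda3-\frac23\log\lambda$.
\smallbreak
\noindent\textbf{(Lower bound).} Let $c=\lfloor\lambda/3\rfloor\geq1$ and $m=3c$. For $i\in[m]$, define
\begin{align}\label{eq:family}
a_i=[i-c]_+,\qquad \ell_i=\min\{i+c,3c\},\qquad \bp_i=\br(a_i,\lambda-\ell_i).
\end{align}
Thus $[a_i,\ell_i]$ is a sliding window of length $2c$, clipped to $[0,3c]$. The parameters of $\bp_i$ in Definition~\ref{def:test} are $z_i=e^{-a_i/\alpha}$ and $x_i=e^{\ell_i/\beta}$. The $z_i$ are non-increasing, and the $x_i$ are non-decreasing. We also set $x_0=1$, and $z_i=0$ for $i>m$.

The set $A_{\bp_i}$ contains the quadrant with corner $(a_i,\lambda-\ell_i)$. By~\eqref{eq:rep}, we have $S(\bp_i)\geq e^{\ell_i-a_i}$. Hence
\begin{align}\label{eq:in}
\sum_{i=1}^m\log S(\bp_i)\geq\sum_{i=1}^m(\ell_i-a_i)=(7c^2+c)-(2c^2+c)=5c^2 .
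\end{align}

Let $\bw_1,\ldots,\bw_m$ be given by Lemma~\ref{lem:sort}, and fix $k\in[m]$. For $i\in[m]$, let $J_i$ be the set of integers in $[x_{i-1},x_i)$. At any $j\in J_i$, the tails of $\bp_1,\ldots,\bp_{i-1}$ vanish, and the tail of each remaining $\bp_l$ is at most $z_l$. Lemma~\ref{lem:sort}(b) therefore gives
\begin{align*}
t_{\bw_k}(j)\leq z_{i+k-1}\quad\text{for }j\in J_i,\qquad\qquad t_{\bw_k}(j)=0\quad\text{for }j\geq x_m .
\end{align*}
There are at most $x_i$ masses $\bw_k(j+1)$ with $j\in J_i$, and their sum is at most $z_{i+k-1}$. By concavity of $y\mapsto y^\alpha$, they contribute at most $z_{i+k-1}^\alpha x_i^\beta$ to $S(\bw_k)$. The first mass contributes at most $1$. Since $\ell_i-a_{i+k-1}\leq2c+1-k$, we obtain
\begin{align}
S(\bw_k)\leq1+\sum_{i=1}^{m-k+1}e^{\ell_i-a_{i+k-1}}\leq1+e^{2c+\gamma-k},\qquad \gamma\triangleq1+\log m .
\end{align}
The function $\log(1+e^y)$ is increasing and at most $[y]_++e^{-|y|}$. Consequently,
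\begin{align}\label{eq:out}
\sum_{k=1}^m\log S(\bw_k)\leq\int_{-\infty}^{2c+\gamma}\log(1+e^y)\,dy\leq\frac{(2c+\gamma)^2}2+2 .
\end{align}

Suppose that a supermodular $f$ satisfies~\eqref{eq:band}. By Lemma~\ref{lem:sort}(a),
\begin{align*}
\sum_iH_\alpha(\bp_i)-m\delta\leq\sum_if(\bp_i)\leq\sum_kf(\bw_k)\leq\sum_kH_\alpha(\bw_k).
\end{align*}
We multiply by $\beta/m$ and use~\eqref{eq:in} and~\eqref{eq:out} to get
\begin{align}
\beta\delta\geq c-\frac23\gamma-\frac{\gamma^2/2+2}{m}.
\end{align}
The last fraction decreases for $m\geq3$ and is smaller than $\frac32$ at $m=3$. Also $c\geq\frac\lambda3-1$ and $\gamma\leq1+\log\lambda$. Thus $\beta\delta\geq\Phi-1-\frac23-\frac32\geq\Phi-4$.
\smallbreak
\noindent\textbf{(Upper bound).} Take $\mu$ from Lemma~\ref{lem:hex} with $M=\lambda-\Phi=\frac23(\lambda+\log\lambda)$. Since $M/2\geq\lambda/3$, we have $\frac{3M}2-\log\frac M2\leq\lambda+\log3$. By~\eqref{eq:rep}, $\log\nu(A_\bp)=\log S(\bp)-\lambda$, where $\log S(\bp)\geq0$. Hence~\eqref{eq:hex} gives
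\begin{align}
\log S(\bp)-\Phi-\log9\;\leq\;\mu(A_\bp)\;\leq\;\log S(\bp)+1+\log3
\end{align}
for every $\bp\in\cP_n$. The function
\begin{align}
f(\bp)\triangleq\frac{\mu(A_\bp)-1-\log3}{\beta}
\end{align}
is supermodular by Remark~\ref{rem:measure}. It satisfies~\eqref{eq:band} with $\beta\delta=\Phi+1+\log27<\Phi+5$.
\end{proof}

\begin{remark}
It is observed in~\cite[Remark~5]{YS} that, for three PMFs, the sum of the entropies need not be bounded by the entropy of their greatest lower bound plus that of their least upper bound. For $\alpha\geq1$, Lemma~\ref{lem:sort} supplies the valid extension $\sum_iH_\alpha(\bp_i)\leq\sum_kH_\alpha(\bw_k)$. For $\alpha\in(0,1)$, this extension holds with a loss of $\delta_\alpha(n)$ per PMF. When $\lambda\geq3$, the family~\eqref{eq:family} attains that loss to within $9/\beta$.
\end{remark}

We can also say how close to $1$ the order must be for supermodularity to hold up to a constant.

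\begin{corollary}\label{cor:window}
Let $(\alpha_n)_{n\geq2}$ be a sequence in $(0,1)$. If any one of the sequences $D_{\alpha_n}(n)$, $\delta_{\alpha_n}(n)$ and $(1-\alpha_n)(\log n)^2$ is bounded, then all three are bounded.
\end{corollary}
\begin{proof}
Jensen's inequality and Hoeffding's lemma~\cite{Hoe} give $0\leq\log(1-y+ye^\lambda)-y\lambda\leq\lambda^2/8$ for $y\in[0,1]$. Taking $y=\tau(\bp)$ shows that the supermodular function $\tau(\bp)\log n$ satisfies~\eqref{eq:band} with $\delta=\beta(\log n)^2/8$. Further, $\log\cosh y$ is at least a constant multiple of $\min\{y,y^2\}$ for $y\geq0$. By Theorem~\ref{thm:defect} and~\eqref{eq:Ddelta}, there is thus an absolute constant $c_0>0$ with
\begin{align*}
c_0\min\{\log n,\beta(\log n)^2\}-5\leq D_\alpha(n)\leq2\delta_\alpha(n)\leq\tfrac14\beta(\log n)^2 .
\end{align*}
The claim follows because $\log n\to\infty$.
\end{proof}

R\'enyi entropy of order below one also fails to be submodular~\cite{YS}. This failure can be repaired at a cost that does not depend on $n$.

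\begin{theorem}\label{thm:sub}
For every $\alpha\in(0,1)$ and $n\geq2$, there is a submodular $g:\cP_n\to\mathbb R$ such that
\begin{align}
H_\alpha(\bp)-\frac{\log6}{1-\alpha}\leq g(\bp)\leq H_\alpha(\bp)\qquad\text{for all }\bp\in\cP_n.
\end{align}
\end{theorem}
\begin{proof}
We replace $S$ by a weighted sum of powers of the tails. See Appendix~\ref{app:sub}.
\end{proof}

\section{Applications to the R\'enyi Distance}

To compare inequality between populations, Yadav and Shkel~\cite{YS}, following~\cite{CGV}, proposed the distance
\begin{align}
d_\alpha(\bp,\bq)\triangleq H_\alpha(\bp)+H_\alpha(\bq)-2H_\alpha(\bp\vee\bq).
\end{align}
It is a metric for $1\leq\alpha<\infty$~\cite{YS,HKD}. Orders below one give more weight to the smallest shares, so it is useful to know how far $d_\alpha$ is from a metric in that range.

Let $K_\alpha(n)$ be the infimum of all $K$ such that $d_\alpha(\bp,\bq)\leq K\big(d_\alpha(\bp,\bw)+d_\alpha(\bw,\bq)\big)$ for all $\bp,\bq,\bw\in\cP_n$. Let $\kappa_\alpha(n)$ be the infimum of all $\kappa$ such that $\rho\leq d_\alpha\leq\kappa\rho$ for some metric $\rho$ on $\cP_n$.

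\begin{theorem}\label{thm:metric}
For every $\alpha\in(0,1)$ and $n\geq2$,
\begin{align}\label{eq:kappa}
K_\alpha(n)\leq\kappa_\alpha(n)\leq\frac{\log\frac{G+1}2}{\log\frac{2G}{G+1}} .
\end{align}
As $(1-\alpha)\log n\to\infty$, all three quantities equal $\frac{1-\alpha}2\log_2n-1+o(1)$.
\end{theorem}

\begin{proof}
The first inequality follows from the triangle inequality for $\rho$.
\smallbreak
\noindent\textbf{(Upper bound).} Define the symmetric, non-negative function
\begin{align}
\rho(\bp,\bq)\triangleq\frac1\beta\log\frac{\nu(A_\bp\cup A_\bq)^2}{\nu(A_\bp)\,\nu(A_\bq)} .
\end{align}
For any $\bw\in\cP_n$, put $y_1=\nu(A_\bp\setminus A_\bw)$ and $y_2=\nu(A_\bq\setminus A_\bw)$. Then
\begin{align*}
\nu(A_\bp\cup A_\bq)\,\nu(A_\bw)\leq\big(\nu(A_\bw)+y_1+y_2\big)\nu(A_\bw)\leq\nu(A_\bp\cup A_\bw)\,\nu(A_\bq\cup A_\bw),
\end{align*}
which is the triangle inequality for $\rho$.

Let $X=S(\bp)/S(\bp\vee\bq)\geq1$ and $Y=S(\bq)/S(\bp\vee\bq)\geq1$. The ratio in~\eqref{eq:ratio} is $R=XY/(X+Y-1)\geq1$. By Lemma~\ref{lem:rep},
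\begin{align*}
\beta d_\alpha(\bp,\bq)=\log(XY),\qquad\beta\rho(\bp,\bq)=\log(XY)-2\log R .
\end{align*}
Thus $\rho\leq d_\alpha$, with equality when $R=1$.

Suppose that $R>1$. The function $\psi(y)=y^2/(2y-1)$ increases on $[1,\infty)$, with $\psi(1)=1$ and $\psi(\frac{G+1}2)=\frac{(G+1)^2}{4G}$. By~\eqref{eq:ratio}, we have $R=\psi(y)$ for some $y\in(1,\frac{G+1}2]$. Since $X+Y\geq2\sqrt{XY}$, we also have $R\leq\psi(\sqrt{XY})$, and so $XY\geq y^2$. Therefore,
\begin{align*}
\frac{\rho(\bp,\bq)}{d_\alpha(\bp,\bq)}\geq1-\frac{\log\psi(y)}{\log y}=\frac{\log(2-1/y)}{\log y}\geq\frac{\log\frac{2G}{G+1}}{\log\frac{G+1}2}.
\end{align*}
The last step holds because $s\mapsto\log(2-e^{-s})$ is concave and vanishes at $0$. The resulting bound is at most $1$, so it also covers $R=1$. Strict Schur-concavity gives $d_\alpha(\bp,\bq)>0$ for $\bp\neq\bq$. Hence $\rho$ is a metric, and~\eqref{eq:kappa} follows. Its right-hand side equals
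\begin{align*}
\frac{\lambda}{2\log\frac{2G}{G+1}}-1=\frac{\lambda}{2\log2}-1+o(1)\qquad\text{as }\lambda\to\infty.
\end{align*}
\noindent\textbf{(Lower bound).} Take the pair~\eqref{eq:pair} and $\bw=\bp\wedge\bq$. By~\eqref{eq:four},
\begin{align*}
\beta d_\alpha(\bp,\bq)\geq\lambda-E,\qquad
\beta\big(d_\alpha(\bp,\bw)+d_\alpha(\bw,\bq)\big)=\log\frac{S(\bw)^2}{S(\bp)S(\bq)}\leq E .
\end{align*}
Here $0<E\leq2\log2+(\lambda+5)e^{-\lambda/2}$ by~\eqref{eq:E}. For large $\lambda$, we conclude that $K_\alpha(n)\geq\frac\lambda E-1\geq\frac{\lambda}{2\log2}-1-o(1)$.
\end{proof}

\section{Conclusion}

We determined how far the supermodularity theorem for R\'enyi entropy extends to a fixed order $\alpha\in(0,1)$ on large alphabets. Asymptotically, a single pair can violate it by half of the entropy range $\log n$, and a band around $H_\alpha$ needs a third of that range to contain a supermodular function. Both fractions are optimal. A bounded error is possible exactly when $1-\alpha=O((\log n)^{-2})$. The bounded term in Theorem~\ref{thm:main} remains undetermined, as does the exact value of $D_\alpha(n)$ for finite $n$.

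\appendix

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}
\begin{proof}
The tails of $\br(a,b)$ are continuous and non-increasing in $a$ and $b$, so $A_\bp$ is a closed upper set. If $b\geq\lambda$, then $x\leq1$ and $\br(a,b)=\bu_1$, which majorizes every PMF. A PMF majorizes $\bp\vee\bq$ exactly when it majorizes both $\bp$ and $\bq$. If it majorizes one of them, then it majorizes $\bp\wedge\bq$. This proves~\eqref{eq:sets}.

Let $\Omega$ be the image of $A_\bp$ in the coordinates $(z,x)$. Since $e^{-a}=z^\alpha$ and $Ne^{-b}=x^\beta$,
\begin{align}\label{eq:zx}
N\nu(A_\bp)=\alpha\beta\iint_\Omega z^{\alpha-1}x^{-\alpha}\,dz\,dx .
\end{align}
A point $(z,x)\in(0,\infty)^2$ lies in $\Omega$ if and only if
\begin{align}\label{eq:Omega}
t_\bp(j)\geq z(1-j/x)\qquad\text{for all integers }j\geq0 .
\end{align}
Indeed, the cases $j=0$ and $j=n$ say that $z\leq1$ and $x\leq n$, and the cases $j\geq1$ express majorization. Put $\theta=z/x$. Because $\bp$ is ordered, condition~\eqref{eq:Omega} becomes
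\begin{align*}
z\leq\min_{j\geq0}\{t_\bp(j)+j\theta\}=\sum_{i=1}^n\min\{p_i,\theta\}.
\end{align*}
Under this substitution, $z^{\alpha-1}x^{-\alpha}\,dz\,dx$ becomes $\theta^{\alpha-2}\,dz\,d\theta$. Hence
\begin{equation*}
N\nu(A_\bp)=\alpha\beta\sum_{i=1}^n\int_0^\infty\min\{p_i,\theta\}\,\theta^{\alpha-2}\,d\theta
=\alpha\beta\sum_{i=1}^n\Big(\frac{p_i^\alpha}\alpha+\frac{p_i^\alpha}\beta\Big)=S(\bp).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
\begin{proof}
For $b\geq0$, let
\begin{align*}
\varphi_\bp(b)=\int_{\{a:\,(a,b)\in A_\bp\}}e^{-a}\,da\in[0,1].
\end{align*}
Since $A_\bp$ is an upper set, $\varphi_\bp$ is non-decreasing, and the domain of integration is either empty or a half-line. By~\eqref{eq:sets}, it follows that $\varphi_{\bp\vee\bq}=\min\{\varphi_\bp,\varphi_\bq\}\geq\varphi_\bp\varphi_\bq$.

Let $Z$ and $Z'$ be independent, each with density $e^{-b}/(1-1/N)$ on $[0,\lambda]$. As $\varphi_\bp=1$ on $[\lambda,\infty)$, identity~\eqref{eq:rep} gives
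\begin{align*}
\mathbb E\,\varphi_\bp(Z)=\frac{\nu(A_\bp)-1/N}{1-1/N}=\tau(\bp).
\end{align*}
By monotonicity, $(\varphi_\bp(Z)-\varphi_\bp(Z'))(\varphi_\bq(Z)-\varphi_\bq(Z'))\geq0$. Taking expectations gives Chebyshev's association inequality, which is the second step in
\begin{align*}
\tau(\bp\vee\bq)\geq\mathbb E\big[\varphi_\bp(Z)\varphi_\bq(Z)\big]\geq\mathbb E\,\varphi_\bp(Z)\;\mathbb E\,\varphi_\bq(Z)=\tau(\bp)\tau(\bq).
\end{align*}
The Shannon case follows because $\tau(\bp)\to H(\bp)/\log n$ as $\alpha\uparrow1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sort}}\label{app:sort}
\begin{proof}
Bubble sort puts any list of $m$ real numbers in non-increasing order by a fixed sequence of steps. It makes $m-1$ passes through $i=1,\ldots,m-1$, each time replacing the entries $(y,y')$ in positions $(i,i+1)$ by $(\max\{y,y'\},\min\{y,y'\})$.

Apply the same sequence of steps to $(\bp_1,\ldots,\bp_m)$, replacing $(\bq,\bq')$ by $(\bq\wedge\bq',\bq\vee\bq')$. Let $(\bw_1,\ldots,\bw_m)$ be the final list. No step decreases the sum of a supermodular function over the list, which proves (a).

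For (b), fix $j$ and sort the numbers $t_{\bp_1}(j),\ldots,t_{\bp_m}(j)$ in parallel. By~\eqref{eq:tails} and induction on the steps, the tail at $j$ of the PMF in each position is at most the number in that position. At the end, position $k$ holds the $k$-th largest number.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hex}}\label{app:hex}
\begin{proof}
\textbf{(The measure).} Put $\xi=2a/M-1$ and $\zeta=2b/M-1$, and let $h(\xi,\zeta)=\max\{|\xi|,|\zeta|,|\xi+\zeta|\}$. Let $\mu$ have density $\frac2Mh(\xi,\zeta)$ with respect to $da\,db$ on the hexagon $\{h\leq1\}\subseteq[0,M]^2$, and density zero elsewhere. For $\xi\in[0,1]$,
\begin{align*}
\int_{-1}^{1-\xi}h(\xi,\zeta)\,d\zeta=\int_{-1}^{-\xi}|\zeta|\,d\zeta+\int_{-\xi}^0\xi\,d\zeta+\int_0^{1-\xi}(\xi+\zeta)\,d\zeta=\frac{1-\xi^2}2+\xi^2+\frac{1-\xi^2}2=1 .
\end{align*}
Both $h$ and area are invariant under $(\xi,\zeta)\mapsto(-\xi,-\zeta)$ and under permutations of $(\xi,\zeta,-\xi-\zeta)$. Thus $\mu$ has total mass $M$ and the following properties.
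\begin{enumerate}
\item[(i)] Its images under $a$ and under $b$ are both Lebesgue measure on $[0,M]$.
\item[(ii)] Its image under $a+b$ is Lebesgue measure on $[M/2,3M/2]$.
\item[(iii)] Its density is at most $2/M$.
\end{enumerate}
\smallbreak
\noindent\textbf{(Upper bound).} Let $y=\log\frac M2-\log\nu(A)$. On $\{a+b\leq y\}$, property (iii) bounds the density of $\mu$ by $\frac2Me^{y-a-b}=e^{-a-b}/\nu(A)$. Hence $\mu(A\cap\{a+b\leq y\})\leq1$. By (ii), $\mu(\{a+b>y\})\leq[\frac{3M}2-y]_+$. The sum of these two estimates is the right-hand side of~\eqref{eq:hex}.
\smallbreak
\noindent\textbf{(Lower bound).} Let $W=\mu(\mathbb R_+^2\setminus A)=M-\mu(A)$. We must show that $\nu(A)\leq9e^{-W}$. The region $\{a>M\}$ has $\nu$-measure $e^{-M}\leq e^{-W}$. The rest of $\mathbb R_+^2$ is covered by the four strips
\begin{align*}
V=[a_0-M/4,\,a_0]\times[0,\infty),\qquad a_0\in\{M/4,\,M/2,\,3M/4,\,M\}.
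\end{align*}
It therefore suffices to prove $\nu(A\cap V)\leq2e^{-W}$ for each strip $V$ that meets $A$.

Let $b_0$ be the least number with $(a_0,b_0)\in A$, and take any $(a,b)\in A\cap V$. Then $(a_0,b)\in A$, so $b\geq b_0$. The set $A$ contains the quadrants with corners $(a,b)$ and $(a_0,b_0)$. Its complement is thus contained in
\begin{align*}
\big([0,a)\times\mathbb R_+\big)\;\cup\;\big(\mathbb R_+\times[0,b_0)\big)\;\cup\;\big([a,a_0]\times[b_0,b]\big).
\end{align*}
By (i) and (iii),
\begin{align*}
W\leq a+b_0+\frac2M\cdot\frac M4\,(b-b_0)=a+\frac{b+b_0}2 .
\end{align*}
Every point of $A\cap V$ therefore satisfies $b\geq b_0$ and $a\geq W-\frac{b+b_0}2$. Integrating first over $a$, we obtain
\begin{equation*}
\nu(A\cap V)\leq\int_{b_0}^\infty e^{-b}\,e^{-W+(b+b_0)/2}\,db=2e^{-W}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
\begin{proof}
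Define
\begin{align}
U(\bp)\triangleq\sum_{j=0}^{n-1}t_\bp(j)^\alpha\big((j+1)^\beta-j^\beta\big)=\beta\int_0^\infty t_\bp(\lfloor y\rfloor)^\alpha y^{-\alpha}\,dy\;\geq1 .
\end{align}
Let $s=U(\bp\vee\bq)$. By~\eqref{eq:tails}, we have $s\leq\min\{U(\bp),U(\bq)\}$ and $U(\bp\wedge\bq)\leq U(\bp)+U(\bq)-s$. Hence
\begin{align*}
U(\bp)U(\bq)-U(\bp\wedge\bq)\,U(\bp\vee\bq)\geq(U(\bp)-s)(U(\bq)-s)\geq0,
\end{align*}
so $g=\frac1\beta\log(U/3)$ is submodular. It remains to show that $S/2\leq U\leq3S$. Comparisons of this kind are classical relatives of the inequalities of Hardy and Copson (cf.~\cite[Chapter~IX]{HLP}). We include a proof for these constants.

If $(z,x)\in\Omega$, then~\eqref{eq:Omega} gives $z\leq2t_\bp(\lfloor x/2\rfloor)$. By~\eqref{eq:rep} and~\eqref{eq:zx},
\begin{align*}
S(\bp)\leq2^\alpha\beta\int_0^\infty t_\bp(\lfloor x/2\rfloor)^\alpha x^{-\alpha}\,dx=2U(\bp).
\end{align*}

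For the other direction, note that $p_{j+1}+\cdots+p_{i-1}\geq(i-j-1)p_i$ for $i>j$. By concavity, adding $p_i$ to this sum raises its $\alpha$-th power by at most $p_i^\alpha\big((i-j)^\alpha-(i-j-1)^\alpha\big)$. Summing over $i>j$ bounds $t_\bp(j)^\alpha$, and so
\begin{align*}
U(\bp)\leq\sum_{i=1}^np_i^\alpha\sum_{j=0}^{i-1}\big((i-j)^\alpha-(i-j-1)^\alpha\big)\big((j+1)^\beta-j^\beta\big).
\end{align*}
In the inner sum, the first factors add up to $i^\alpha$ and the second factors add up to $i^\beta$. We use $l^y-(l-1)^y\leq l^{y-1}$, valid for $l\geq1$ and $y\in(0,1)$. If $j+1\geq i/2$, the second factor is at most $(i/2)^{-\alpha}$. Otherwise $i-j>i/2$, and the first factor is at most $(i/2)^{-\beta}$. The inner sum is therefore at most $2^\alpha+2^\beta\leq3$, which gives $U\leq3S$.
\end{proof}

\end{document}
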